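# How Much of the State Must an Inverse Model Keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse models predict an action from representations of the states before and after it, and are often expected to retain the controllable part of the state. Rakelly et al. showed by example that they can fail for control, and their experiments seek the maximizer of inverse information with the least information $I(Z;S)$. We ask how large this minimum can be. With $k$ invertible deterministic actions it is at most $k\log k+O(k)$ nats, whatever the number of states, and the leading term is attained. For random dynamics with noisy actions, we determine the whole trade-off curve up to an additive logarithm. For $\ell$-step inverse models, the worst case is $k^{\lceil \ell/2\rceil}\log k$ up to a factor $O(\ell)$. We then show that inverse information is insufficient in *every* deterministic MDP with enough dynamically distinct states. In large fully controllable environments, an exact maximizer can be no more useful than acting at random.

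## 1 Introduction

A common way to learn a state representation for reinforcement learning (RL) is to make the action predictable from two consecutive latent states [2, 3]. The hope is that the representation keeps what the agent controls and drops everything else. Rakelly, Gupta, Florensa and Levine [1] formalized this objective as inverse information, $\mathbb J_{inv}=I(A_0;Z_1\mid Z_0)$, and gave a small MDP in which a maximizer cannot represent the optimal policy. They also suggested that such objectives might be sufficient on natural classes of MDPs. To exclude the trivial solution $Z=S$, their experiments approximate
$$\min I(Z;S)\quad\text{subject to}\quad \mathbb J_{inv}=\max \mathbb J_{inv}. \tag{1}$$

In this paper we study the *value* of (1), which measures how much the objective forces a representation to keep. Consider a permutation puzzle with four moves that always lead to different positions. Every part of its state is controllable, so one might expect this value to grow with the puzzle. We show that it never exceeds 12 bits. More generally, the value is bounded in terms of local branching, and we prove matching lower bounds against all stochastic representations. We use the same construction to show that insufficiency is unavoidable in large deterministic MDPs, and that it can erase the entire benefit of observing the state.

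## 2 Related Work

We first review guarantees for inverse models, and then the tools on which our proofs build.

**Inverse models in RL.** Counterexamples for one-step inverse models appear in [1, 5]. Lamb et al. [3] combine multi-step inverse models with a bottleneck to recover a deterministic controllable state. Levine, Stone and Zhang [4] correct the required horizon and add a forward loss. Related work asks when inverse models determine the dynamics [6] and what empowerment retains [7]. These papers give particular failures or conditions for full recovery. To our knowledge, none determines the information required by the objective.

**Homomorphisms of edge-colored graphs.** A deterministic representation from which the action can be read exactly is essentially a homomorphism of an edge-colored digraph. Bounded degree is known to give a target of bounded size [8, 9]. Guśpiel and Gutowski [10] relate this size to edge density by letting each vertex record the labels of the edges assigned to it. Our construction randomizes that idea and resembles a Bloomier filter [11]. The example in Proposition 1(c) adapts the subdivided clique from this literature. These results count latent values in a zero-error problem. They give no lower bound on $I(Z;S)$ for stochastic representations, and do not treat noise, partial information or longer horizons.

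**Entropy inequalities on random graphs.** Our lower bound starts from Bowen's count of labelings of random permutations [12]. Subtracting the entropy of independent sampling noise follows Backhausz and Szegedy [13]. We remove the restriction to a fixed alphabet using a likelihood encoder [14]. Gerencsér and Harangi [15] prove a square-root law for information decay in factor-of-i.i.d. processes, with sharpness shown by listing nearby labels. Proposition 3 has the same exponent, but its lower bound applies to encoders that can depend on the whole MDP.

## 3 Representation Learning with Inverse Models

### 3.1 Preliminaries

**MDPs.** We consider finite MDPs with $k\ge2$ actions. As in the counterexamples of [1], data come from the uniform policy, run from a stationary distribution $d$ of full support. A *successor* of $s$ is a state reachable from $s$ in one step. Two distinct successors of the same state are *siblings*.

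In a deterministic MDP, action $a$ leads from $s$ to $f_a(s)$, and $f_w$ denotes the effect of a word $w$ of actions. The MDP is *invertible* if each $f_a$ is a bijection, and then we take $d$ uniform. Logarithms are natural, and $D$ is relative entropy.

**Representations.** A stochastic representation is a kernel $\phi(z\mid s)$ into a finite set of any size, sampled independently at each time. Since $A_0$ is independent of $Z_0$,
$$\mathbb J_{inv}=I(A_0;Z_0,Z_1)\le I(A_0;S_0,S_1)=:J_{\max}.$$
Let $\theta(s,s')$ be the posterior of the action given the transition $(s,s')$. The gap above is the expected divergence of $\theta(S_0,S_1)$ from the posterior given $(Z_0,Z_1)$. This gives a criterion.

> **(M)** A representation maximizes $\mathbb J_{inv}$ if and only if any two possible transitions that can produce the same latent pair have the same posterior $\theta$.

The same reasoning applies to longer lags and to predicting several actions.

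**Two inequalities.** For every distribution $\mu$ on latent values,
$$I(Z;S)\le \mathbb E\,D\big(\phi(\cdot\mid S)\,\|\,\mu\big). \tag{2}$$
If $\hat T$ always equals either $T$ or an erasure symbol $\bot$, then
$$I(A_0;T)\le I(A_0;\hat T)+I(A_0;T\mid\hat T)\le I(A_0;\hat T)+\Pr(\hat T=\bot)\log k. \tag{3}$$

### 3.2 Rate and Sufficiency

**Definition 1.** The **rate** of a representation is $I(Z;S)$. For a given MDP, $\rho(J)$ is the infimum of the rate over representations with $\mathbb J_{inv}\ge J$. The value of (1) is $\rho^*=\rho(J_{\max})$.

**Definition 2** (following [1]). An objective is **sufficient** in an MDP if each of its maximizers has the following property: $\phi(\cdot\mid s)=\phi(\cdot\mid t)$ implies $Q_r^*(s,\cdot)=Q_r^*(t,\cdot)$ for every state reward $r$. Returns are counted from the next state, with discount $\gamma\in(0,1)$.

Forward information $I(Z_1;Z_0,A_0)$ provides a point of comparison. It is at most the rate, and its maximum in an invertible MDP with $n$ states is $\log n$. Its maximizers therefore keep all $\log n$ nats.

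## 4 Table Representations

We begin with a didactic example. Take two invertible actions with $f_1(s)\ne f_2(s)$ for all $s$. Each state has at most two siblings, so some coloring $h$ with three colors separates siblings. Represent $s$ by $(h(s),h(f_1(s)))$. Action 1 was taken exactly when the first coordinate of $Z_1$ matches the second coordinate of $Z_0$. Nine latent values thus maximize $\mathbb J_{inv}$, however large the MDP is.

In general, a state publishes its own color and a table of what to predict for each possible next color. Filling the unused entries with noise avoids paying for the colors of its successors.

**Lemma 1.** *Assign to each possible transition $(s,s')$ a distribution $V_{ss'}$ on a finite set, and draw $T$ from $V_{S_0S_1}$. For a distribution $v$ on that set, put*
$$K=\sum_s d(s)\sum_{s'\text{ successor of }s}D(V_{ss'}\|v).$$

*(i) If a coloring with $q$ colors separates siblings, some representation has $\mathbb J_{inv}\ge I(A_0;T)$ and rate at most $K+\log q$.*

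*(ii) If every state has at most $b\ge2$ successors and $0<\delta\le1$, some representation has $\mathbb J_{inv}\ge I(A_0;T)-\delta\log k$ and rate at most $K+\log(b^2/\delta)$.*

*Proof.* (i) Let $h$ be the coloring. Encode $s$ as $(h(s),G)$, where the table $G$ has $q$ independent entries. Entry $h(s')$ has law $V_{ss'}$ for each successor $s'$, and all other entries have law $v$.

Looking up the color in $Z_1$ in the table of $Z_0$ gives a sample from $V_{S_0S_1}$, conditionally on $(S_0,A_0,S_1)$. Hence $\mathbb J_{inv}\ge I(A_0;T)$. For the rate, apply (2) with $\mu$ the law of a uniform color and $q$ independent draws from $v$.

(ii) Color the states independently and uniformly with $q=\lceil b(b-1)/\delta\rceil$ colors. Call a state bad if two of its successors share a color. This has probability at most $\delta/2$, so we can fix a coloring whose bad states have $d$-mass at most $\delta/2$.

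Encode bad states as $\bot$ and the others as before. The lookup is unavailable with probability at most $\delta$, so (3) bounds the loss. In (2), give mass $1/(q+1)$ to $\bot$ and to each color, and use $q+1\le b^2/\delta$. ∎

## 5 Rate Analysis

### 5.1 Deterministic Dynamics

Write $\kappa=k\log(k/\log 2)=k\log k+O(k)$.

**Proposition 1.** *Consider a deterministic MDP with $n$ states.*

*(a) If it is invertible, then $\rho^*\le\kappa+2\log k$.*

*(b) In every case, $\rho(J_{\max}-\delta\log k)\le\kappa+\log(k^2/\delta)$ for $0<\delta\le1$.*

*(c) In every case, $\rho^*\le\frac12\log n+\kappa+\log k$. There are arbitrarily large two-action MDPs with $\rho^*\ge\frac12\log n-O(1)$.*

*Proof.* Let $B(s,s')$ be the set of actions leading from $s$ to $s'$, and take $T=B(S_0,S_1)$. The true posterior is uniform on $T$, so $I(A_0;T)=J_{\max}$. On nonempty sets of actions, define
$$v(B)=\xi^{|B|},\qquad \xi=2^{1/k}-1\ge(\log2)/k. \tag{4}$$
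These weights sum to $(1+\xi)^k-1=1$. For fixed $s$, the sets $B(s,s')$ partition the actions. Therefore $K=k\log(1/\xi)\le\kappa$, and Lemma 1(ii) gives (b).

In an invertible MDP, each state has at most $k(k-1)$ siblings. Greedy coloring uses at most $k^2$ colors, which gives (a).

In general there are at most $n\binom k2$ sibling pairs. A coloring with the least number $q$ of colors has a sibling pair between every two color classes. Thus $q(q-1)\le nk(k-1)$, so $q\le k\sqrt n$. This gives the upper bound in (c).

For the example, let $q$ be a power of two. Both actions move along a path $c_1,\dots,c_q$ and then to the root of a complete binary tree with $q^2$ leaves. Inside the tree, actions choose a child. At leaf $(i,j)$, the two actions lead to $c_i$ and $c_j$. By (M), a maximizer gives the states $c_1,\dots,c_q$ disjoint latent supports.

Between visits to the root, the chain spends $2\log_2q+1$ steps in the tree and visits $c_j$ with probability $j/q$. So the path has stationary mass $1-O(\log q/q)$, and each of its states has conditional mass at most $2/q$. Conditioning on being on the path shows that the rate is at least $\log q-O(1)$. Finally, $n=2q^2+q-1$. ∎

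Exact maximization can therefore require half of the bits of a deterministic state, but essentially no more. Any fixed tolerance removes the dependence on $n$.

The last conclusion also holds for every stochastic MDP with at most $b$ successors per state. Let $N=\lceil k/\delta\rceil$ and $T=(\lceil N\theta_a(S_0,S_1)\rceil)_a$. Normalizing $T$ gives a predictor that is at least $\theta/(1+\delta)$ in each coordinate, so $I(A_0;T)\ge J_{\max}-\delta$. Lemma 1(ii) with uniform $v$ yields
$$\rho\big(J_{\max}-\delta(1+\log k)\big)\le bk\log(k/\delta+2)+\log(b^2/\delta).$$

### 5.2 The Full Trade-off Curve

We now show that tables are nearly optimal at every level of inverse information, even when actions are noisy. Let $f_1,\dots,f_b$ be bijections of the state space, which we call *moves*. Action $a$ executes a move $U\sim W(\cdot\mid a)$, where each move is possible under some action. We again take $d$ uniform.

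For $0\le J\le I(A_0;U)$, define
$$C_W(J)=\min\Big\{\sum_{u=1}^bD(V_u\|v)\ :\ I(A_0;T)\ge J\text{ when }T\sim V_U\Big\}, \tag{5}$$
where $V_1,\dots,V_b,v$ range over distributions on a common finite set. The best $v$ is the mean of the $V_u$. If $U$ is uniform, $C_W$ is therefore $b$ times the classical information bottleneck curve for compressing $U$ while predicting $A_0$ [16, 17].

**Proposition 2.** *Fix $W$.*

*(a) If $f_1(s),\dots,f_b(s)$ are distinct for every $s$, then $\rho(J)\le C_W(J)+2\log b$ for all $J$.*

*(b) Let the moves be independent uniform permutations of $n$ states, and let $\eta>0$. With probability tending to one as $n\to\infty$, every representation, with any number of latent values, satisfies*
$$I(Z;S)\ge C_W(\mathbb J_{inv})-\eta.$$

*Proof of (a).* Each state has at most $b(b-1)$ siblings. Apply Lemma 1(i) with $q\le b^2$ and $V_{s,f_u(s)}=V_u$, using a minimizer of (5). ∎

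*Proof of (b) (sketch).* For a fixed latent alphabet, counting labelings shows that the rate is at least $\sum_u I(Z_0;Z_1\mid U=u)-o(1)$. This sum is a feasible value of (5). We then approximate any representation of bounded rate by representations on an alphabet whose size does not depend on $n$. Appendix A.1 gives the full proof.

Random moves satisfy the hypothesis of (a) with probability tending to $e^{-\binom b2}>0$ [18], so (b) survives conditioning on that event. For almost all MDPs of the kind in (a), we obtain, uniformly in $J$,
$$C_W(J)-o(1)\le\rho(J)\le C_W(J)+2\log b.$$

For deterministic actions, $C_W(J)=kJ$. Each nat of inverse information costs $k$ nats of rate, and
$$k\log k-o(1)\le\rho^*\le(k+2)\log k.$$
Suppose instead that the action is replaced by a uniform one with probability $p<1$. Different moves still have different posteriors, so at the maximum $T$ must determine $U$. The same bounds on $\rho^*$ hold, although $J_{\max}\to0$ as $p\to1$.

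### 5.3 Multi-Step Inverse Information

Rakelly et al. define inverse information at any lag $\ell$. We consider their objective and the variant that predicts every intervening action:
$$\mathbb J^{\ell}_{inv}=I(A_0;Z_\ell\mid Z_0),\qquad \mathbb J^{\ell}_{seq}=I(A_0,\dots,A_{\ell-1};Z_\ell\mid Z_0).$$
A table would need to describe $k^\ell$ successors. Invertibility lets the two endpoints meet in the middle.

**Proposition 3.** *Let $i=\lceil\ell/2\rceil$.*

*(a) Every invertible MDP has a deterministic representation of rate at most $8(\ell+1)k^i\log k$ that maximizes both objectives at every lag $1,\dots,\ell$.*

*(b) For each $k,\ell$ and $\eta>0$, there is an invertible MDP in which every maximizer of $\mathbb J^\ell_{inv}$ has rate at least $k^i\log k-\eta$, and every maximizer of $\mathbb J^\ell_{seq}$ has rate at least $i\,k^i\log k-\eta$.*

*Proof.* (a) For every state $s$, every $1\le t\le\ell$, and all words $u,v,w$ of respective lengths $\lceil t/2\rceil,\lfloor t/2\rfloor,t$, join $f_u(s)$ to $f_v^{-1}(f_w(s))$ when they differ. By invertibility, this graph has degree at most $2\sum_{t=1}^{\ell}k^{2t}<k^{2\ell+2}$. Let $h$ be a proper coloring with $k^{2\ell+2}$ colors.

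Represent $s$ by the list of $h(f_u(s))$ and $h(f_u^{-1}(s))$ over all words $u$ of length at most $i$. There are at most $4k^i$ entries, which gives the rate bound.

Suppose $s'$ is reachable from $s$ in $t\le\ell$ steps. A word $uv$, split as above, leads from $s$ to $s'$ exactly when $f_u(s)=f_v^{-1}(s')$. By construction, this holds exactly when these two states have the same color. So the latent pair determines the set of words leading from $s$ to $s'$. The true posterior is uniform on this set, and (M) applies.

(b) Identify the actions with $\mathbb Z_k$ and put $j=i-1$. A state is $(t,x,y)\in\mathbb Z_\ell\times\mathbb Z_k^j\times[n]$. Action $a$ sends it to
$$\big(t+1,\ (x_2,\dots,x_j,x_1+a),\ \pi_{t,x,a}(y)\big),$$
where the $\pi_{t,x,a}$ are independent uniform permutations. The register $x$ is absent if $j=0$. This MDP is invertible, and a word of length $j$ adds itself to the register.

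Two different words of length $\ell$ lead from a given state to the same endpoint with probability at most $1/n$. Indeed, at their first disagreement they use different permutations, and neither word visits that clock value again. So with probability tending to one, all but $o(n)$ states have $k^\ell$ distinct endpoints. Call these states regular.

Fix a fiber $\{(t,x)\}\times[n]$. Since $\ell-i\ge j$, each word $u$ of length $i$ extends to a word of length $\ell$ that returns the register to $x$. Fix one such extension, and let $g_u$ be the permutation it induces on the fiber. Its $i$-th step uses
$$\pi_{t+j,\ x+(u_1,\dots,u_j),\ u_i}.$$
These indices differ for different $u$, and no other step uses clock value $t+j$. Conditioning on the permutations at all other clock values shows that the $b=k^i$ permutations $g_u$ are independent and uniform.

Form an auxiliary MDP on the fiber with moves $g_u$, in which action $a$ selects a uniform word beginning with $a$. Its moves are uniform, so data processing gives $C_W(J)\ge bJ$. By (M), a maximizer of $\mathbb J^\ell_{inv}$ reveals the first action whenever the starting state is regular. By Fano's inequality, its restriction to the auxiliary MDP has inverse information $\log k-o(1)$.

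Proposition 2(b) now gives a rate of at least $b\log k-o(1)$ conditionally on each of the finitely many fibers. The fiber is a function of $S$, so the unconditional rate is at least as large.

A maximizer of $\mathbb J^\ell_{seq}$ reveals all of $u$ from regular states. Taking the $b$ words themselves as auxiliary actions gives $b\log b-o(1)$. Choose $n$ large. ∎

The worst-case rate for $\mathbb J^\ell_{seq}$ is thus $\Theta(\ell k^{\lceil\ell/2\rceil}\log k)$, with absolute constants. For $\mathbb J^\ell_{inv}$, the bounds differ by a factor $O(\ell)$.

## 6 Sufficiency Analysis

### 6.1 Large Deterministic MDPs

Call $(f_1(s),\dots,f_k(s))$ the *row* of $s$. The next result shows that, for fixed $k$, no class of deterministic MDPs with unboundedly many distinct rows makes inverse information sufficient. Invertibility is not needed.

**Proposition 4.** *$\mathbb J_{inv}$ is insufficient in every deterministic MDP with more than $(k^2+k+1)(k/\log2)^k$ distinct rows. For $k\ge3$, it is sufficient in some deterministic MDP with $(k-1)!$ distinct rows. The largest possible number is therefore $\exp(k\log k+O(k))$.*

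*Proof.* Choose one state for each of the $N$ distinct rows. Join two chosen states if they are siblings or if one is a successor of the other. Sibling pairs depend only on the row of their predecessor, so there are at most $N\binom k2+Nk$ edges. Turán's theorem gives an independent set of size at least $N/(k^2+k+1)$, which exceeds $\xi^{-k}$.

Draw an action set $G(y)$ from (4) independently for every state $y$ and for an extra symbol $\mathrm{self}$. Let $E_s$ be the event that $G(y)=B(s,y)$ for each successor $y\ne s$, and also $G(\mathrm{self})=B(s,s)$ if $s$ is its own successor. Each $E_s$ has probability $\xi^k$. Hence two states $s,t$ in the independent set have intersecting events. Fix a table $G$ in that intersection.

Merge $s$ and $t$, and keep all other states separate. Two distinct transitions could produce the same latent pair in only three ways.

- They start at the same state and end at $s$ and $t$. This is excluded because $s$ and $t$ are not siblings.
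- They start at $s$ and $t$ and end at the same state $y$. Neither of $s,t$ is a successor of the other, so $y\notin\{s,t\}$. Both transitions have action set $G(y)$.
- They differ at both ends. Then they are the loops at $s$ and $t$, and both have action set $G(\mathrm{self})$.

By (M), this representation is a maximizer. Choose $a$ with $f_a(s)\ne f_a(t)$, and let $V$ be the indicator of $f_a(s)$. It is the optimal value function for the reward $r(y)=V(y)-\gamma\max_{a'}V(f_{a'}(y))$. Thus $Q_r^*(s,a)\ne Q_r^*(t,a)$.

For the second claim, take $(k-1)!$ states and designate $k-1$ of them as hubs. Give each state a different ordering of the hubs. Action $a<k$ leads to the $a$-th hub in that ordering, and action $k$ follows a cycle through all states. Any two states reach some hub by different sets of actions. By (M), every maximizer gives all states disjoint latent supports. ∎

### 6.2 Maximizers That Are Useless for Control

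Proposition 4 merges only two states, and the counterexample of [1] loses half of the return. The loss can be much more severe, even without noise or distractors.

**Proposition 5.** *Consider an invertible MDP with $n$ states in which $s,f_1(s),\dots,f_k(s)$ are distinct for every $s$. There is a distribution over exact maximizers of $\mathbb J_{inv}$, each of rate at most $k\log k+\log(k^2+k+1)$, with the following properties.*

*(a) For every feature $F$ of the state with $m$ values, $\mathbb E\,I(Z;F(S))\le c_km/n$, where $c_k$ depends only on $k$.*

*(b) Suppose the states form a group and $f_a(s)=sg_a$. Let $r$ be a reward in $[0,1]$ with mean $\bar r$. From a uniform start, let $R(\phi)$ be the best normalized return $(1-\gamma)\mathbb E\sum_{t\ge1}\gamma^{t-1}r(S_t)$ among policies that see the whole history of latents and actions. Then $\mathbb E R(\phi)\le\bar r+o(1)$ as $n\to\infty$ with $k,\gamma$ fixed, uniformly in the MDP and the reward.*

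*Proof (sketch).* We use a table representation whose coloring is random, symmetric in the colors and nearly independent at distant states. Averages over many states then concentrate around values that do not depend on $F$ or $r$. Appendix A.2 gives the full proof.

Part (a) applies to any prescribed feature with $o(n)$ values, such as a coarse position of the agent or an optimal action. Part (b) covers toroidal gridworlds and permutation puzzles. Its value $\bar r$ is the return of the uniform policy.

The optimal return can meanwhile equal $1$ with $\bar r\le(1+\log k)/k$. Reward each state with probability $(\log k)/k$, and then also reward $f_1(s)$ for each $s$ with no rewarded successor. Every state now has a rewarded successor, and the expected density of rewarded states is at most $(\log k)/k+1/k$.

## 7 Discussion

We have measured how much information an inverse objective forces a representation to retain. Identifying an action only requires separating the successors of one state, and local labels can do this without describing the state. Controllability of a feature therefore gives no guarantee that a maximizer keeps it. Longer horizons help, but in every invertible MDP with fixed $k$, forcing a constant fraction of $\log n$ requires $\ell\ge(2-o(1))\log_k\log n$.

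Two gaps remain: the additive $2\log b$ in Proposition 2, and the factor $O(\ell)$ for first-action prediction in Proposition 3. Our analysis assumes a uniform data policy and unrestricted encoders, and it does not predict which maximizer a neural network will find. It would be useful to identify architectural constraints that exclude table representations while still allowing distractors to be discarded.

## A Appendix

### A.1 The Lower Bound: Proof of Proposition 2(b)

We prove three lemmas and then combine them.

**Lemma 2.** *The minimum in (5) exists. The function $C_W$ is nondecreasing, convex, continuous and at most $b\log b$.*

*Proof.* With the best $v$, the cost is $b\,I(\bar U;\bar T)$, where $\bar U$ is uniform and $\bar T\sim V_{\bar U}$. This is at most $b\log b$.

Both the cost and $I(A_0;T)$ are sums, over output values $t$, of functions that are homogeneous of degree one in $(V_u(t))_u$. By Carathéodory's theorem for cones, $b+2$ output values suffice to preserve these two sums and the $b$ normalizations. The set of achievable pairs is therefore compact. It is also convex, since we may choose between two channels at random and record the choice in $T$.

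Thus $C_W$ is convex and lower semicontinuous on a closed interval, and hence continuous. Monotonicity follows from its definition. ∎

**Lemma 3.** *Fix $b,m$ and $\eta>0$, and let the moves be independent uniform permutations. With probability tending to one, every representation with at most $m$ values satisfies*
$$I(Z;S)+\eta\ \ge\ \sum_u I(Z_0;Z_1\mid U=u)\ \ge\ C_W(\mathbb J_{inv}).$$

*Proof.* Let $p_Z$ be the law of $Z$. Each move is a bijection, so the law $V_u$ of $(Z_0,Z_1)$ given $U=u$ has both marginals equal to $p_Z$. The middle sum is therefore $\sum_uD(V_u\|p_Z\otimes p_Z)$. The latent pair depends on $A_0$ only through $U$, so (5) gives the second inequality.

For a labeling $x\in[m]^n$, define its type $\tau(x)=(p,Q_1,\dots,Q_b)$. Here $p$ is the empirical law of $x(s)$, and $Q_u$ is the empirical law of $(x(s),x(f_u(s)))$. Put
$$\Phi(\tau)=H(p)-\sum_u\big(2H(p)-H(Q_u)\big).$$

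For a fixed labeling, a uniform permutation produces a pair law $Q$ with marginals $p$ with probability $\binom n{nQ}/\binom n{np}^2$, in multinomial notation [12, proof of Proposition 2.1]. The standard bounds on multinomial coefficients show that the number $N_\tau$ of labelings of type $\tau$ satisfies
$$\mathbb EN_\tau\le(n+1)^{2bm}e^{n\Phi(\tau)}.$$
There are at most $(n+1)^{bm^2}$ types. By Markov's inequality and a union bound, with probability tending to one,
$$N_\tau\le e^{n\Phi(\tau)+O(\log n)}\quad\text{for all }\tau.$$
A uniform permutation has one fixed point in expectation, so we may also assume that each move has at most $\sqrt n$ fixed points. Fix moves with both properties.

Given any $\phi$, draw a labeling $X$ with independent coordinates $X(s)\sim\phi(\cdot\mid s)$. Then
$$nH(Z\mid S)=H(X)\le H(\tau(X))+\mathbb E\log N_{\tau(X)}\le n\,\mathbb E\Phi(\tau(X))+O(\log n).$$
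Each entry of $Q_u$ is an average of $n$ indicators, each independent of all but at most two others. Its variance is at most $3/n$. Its mean differs from the corresponding entry of $V_u$ only through fixed points, and so by at most $n^{-1/2}$.

Since $\Phi$ is bounded and uniformly continuous,
$$\mathbb E\Phi(\tau(X))=H(Z)-\sum_uI(Z_0;Z_1\mid U=u)+o(1),$$
uniformly in $\phi$. Substituting and dividing by $n$ proves the first inequality. ∎

**Lemma 4.** *Given $k,R$ and $\eta>0$, there is an $m$ with the following property. In any MDP with $k$ actions, each representation $\phi$ of rate at most $R$ admits a randomly chosen replacement $\phi'$ with $m+1$ values such that*
$$\mathbb E\,I(Z';S)\le I(Z;S)+\eta,\qquad \mathbb E\,\mathbb J_{inv}(\phi')\ge\mathbb J_{inv}(\phi)-\eta.$$

*Proof.* Put $L_z(s)=\phi(z\mid s)/p_Z(z)$ and $\tilde L=L\,\mathbf 1[L\le\Lambda]$, where $\Lambda>1$. Draw a codebook $z_1,\dots,z_m$ independently from $p_Z$. Define
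$$Y_s=\frac1m\sum_i\tilde L_{z_i}(s),\qquad c_s=\frac1{\max(1,Y_s)},\qquad \phi'(i\mid s)=\frac{c_s\tilde L_{z_i}(s)}m,$$
and put the remaining mass $(1-Y_s)^+$ on $\bot$. Let
$$\varepsilon=\frac{R+1}{\log\Lambda}+\sqrt{\Lambda/m}.$$
We can make $\varepsilon<1$ as small as we wish by choosing $\Lambda$ and then $m$.

Under the joint law of $(S,Z)$, the variable $\log L$ has mean at most $R$, and its negative part has mean at most $1$. Hence $\Pr(L>\Lambda)\le(R+1)/\log\Lambda$. Over the codebook, $Y_s$ has mean $1-\Pr(L>\Lambda\mid S=s)$ and variance at most $\Lambda/m$. It follows that
$$\mathbb E\,\phi'(\bot\mid S)\le\varepsilon,\qquad \mathbb E(1-c_S)\le\mathbb E(Y_S-1)^+\le\varepsilon.$$

*Rate.* Since $x\log x\ge-1$,
$$c\tilde L\log(c\tilde L)\le c\tilde L\log\tilde L\le L\log L+(1-c).$$
Apply (2) with mass $\varepsilon$ on $\bot$ and mass $(1-\varepsilon)/m$ on each index. Averaging over the codebook gives
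$$\mathbb E\,I(Z';S)\le I(Z;S)+\varepsilon+\log\frac1{1-\varepsilon}+\varepsilon\log\frac1\varepsilon.$$

*Inverse information.* If $Z'_0=i$ and $Z'_1=j$ are distinct indices, set $\hat T=(z_i,z_j)$. Otherwise set $\hat T=\bot$, which has probability at most $2\varepsilon+\Lambda/m\le3\varepsilon$. Averaging over the codebook,
$$\Pr\big(\hat T=(z,z')\mid s,a,s'\big)\le\frac{m(m-1)}{m^2}\,p_Z(z)L_z(s)\,p_Z(z')L_{z'}(s')\le\phi(z\mid s)\phi(z'\mid s').$$
So $\hat T$ can be coupled to be an erased version of $(Z_0,Z_1)$. The codebook is independent of $A_0$, and (3) and data processing give
$$\mathbb J_{inv}(\phi)-3\varepsilon\log k\le I(A_0;\hat T)\le I(A_0;Z'_0,Z'_1\mid\text{codebook})=\mathbb E\,\mathbb J_{inv}(\phi').$$
Taking $\varepsilon$ small proves both claims. ∎

*Proof of Proposition 2(b).* Fix $\eta'>0$ and take $m$ from Lemma 4 with $R=b\log b$ and tolerance $\eta'$. Work on the event of Lemma 3 for $m+1$ values and the same tolerance.

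A representation of rate greater than $R$ satisfies the claim by Lemma 2. For any other $\phi$, apply Lemma 3 to every realization of $\phi'$. Jensen's inequality and monotonicity give
$$I(Z;S)+2\eta'\ge\mathbb E\,C_W\big(\mathbb J_{inv}(\phi')\big)\ge C_W\big((\mathbb J_{inv}(\phi)-\eta')^+\big).$$
By uniform continuity of $C_W$, a small enough $\eta'$ makes the total loss at most $\eta$. ∎

### A.2 Uninformative Maximizers: Proof of Proposition 5

For each $s$, join every two members of $\{s,f_1(s),\dots,f_k(s)\}$. The resulting graph $\Gamma$ has degree at most $\Delta=k(k+1)$. Give each state an independent uniform priority in $[0,1]$ and an independent uniform ordering of $\Delta+1$ colors. In order of increasing priority, each state takes the first color in its ordering that no earlier neighbor has taken.

The result is a proper coloring $h$. Its law is invariant under permutations of the colors and under automorphisms of $\Gamma$. The following locality argument is that of Nguyen and Onak [19].

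**Lemma 5.** *If each $X_s\in[0,1]$ is a function of the colors within distance $L$ of $s$, then $\sum_t|\operatorname{Cov}(X_s,X_t)|\le c(k,L)$.*

*Proof.* Let $X_s^{(j)}$ be obtained by running the coloring procedure only on the ball of radius $L+j$ around $s$. It equals $X_s$ unless a path of $j$ edges with decreasing priorities starts within distance $L$ of $s$. This has probability at most
$$\varepsilon_j=(\Delta+1)^L\Delta^j/(j+1)!.$$
If $s$ and $t$ are at distance greater than $2(L+j)$, then $X_s^{(j)}$ and $X_t^{(j)}$ are independent, so $|\operatorname{Cov}(X_s,X_t)|\le4\varepsilon_j$. Balls grow at most exponentially, while $\varepsilon_j$ decays factorially. The sum is therefore bounded in terms of $k$ and $L$. ∎

*Proof of Proposition 5.* Use the representation $\phi_h$ of Lemma 1(i), with $V_{s,f_a(s)}$ the point mass at $a$ and $v$ uniform. For every $h$, it is an exact maximizer with the stated rate.

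(a) The colors of $s,f_1(s),\dots,f_k(s)$ form a uniform tuple of distinct colors. Hence $\mu(z)=\mathbb E\phi_h(z\mid s)$ depends only on $z$ and $k$. Suppose the feature takes value $y$ on $n_y$ states, and let $p_y$ be the law of $Z$ given that value. By Lemma 5, $p_y(z)$ has mean $\mu(z)$ and variance at most $c(k,1)/n_y$. Using (2) for the feature, together with $D\le\chi^2$,
$$\mathbb E\,I(Z;F(S))\le\sum_y\frac{n_y}n\,\mathbb E\chi^2(p_y\|\mu)\le\frac mn\,c(k,1)\sum_{z:\mu(z)>0}\frac1{\mu(z)}.$$

(b) Truncate the return at time $t_0$, which changes it by at most $\gamma^{t_0}$. The truncated optimum is attained by a deterministic history-dependent policy. The number of such policies depends only on $k$ and $t_0$.

Fix one policy and a time $t\le t_0$. For a word $w$ of length $t$, let $X_s^w$ be the probability, given $h$, that the policy plays $w$ from $s$. It depends only on colors within distance $t$ of $s$. Left translations commute with every $f_a$ and preserve the law of $h$, so $\mathbb EX_s^w$ does not depend on $s$. Given $h$, the expected reward at time $t$ is
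$$\sum_w\frac1n\sum_sX_s^w\,r(f_w(s)).$$
Its mean over $h$ is $\bar r$, because each $f_w$ is a bijection and $\sum_wX_s^w=1$. Its variance is $O_{k,t_0}(1/n)$ by Lemma 5.

Summing the expected absolute deviations over all times and policies gives
$$\mathbb E R(\phi_h)\le\bar r+\gamma^{t_0}+O_{k,t_0}(n^{-1/2}).$$
Let $n\to\infty$ and then $t_0\to\infty$. ∎
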